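# How Far Asymptotic Nondegeneracy Can Be Weakened in the Smoothing-Regularization Approach to Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2014) proved that limits of stationary points of the smoothing-regularization method are strongly stationary under the VC-MFCQ and asymptotic nondegeneracy. We study how fast the constraint gradients may decay, and how fast the multipliers may grow, before this conclusion fails. In general no decay is allowed: one polynomial program satisfying the VC-LICQ has a nonstationary limit with arbitrarily slow decay. For a quadratic objective and affine constraint functions we prove a dichotomy, without any constraint qualification. A weighted sum of the multipliers is bounded if the limit is strongly stationary. Otherwise it grows, along subsequences, like $\varepsilon^{-1/q}$ for an *integer* $2\le q\le 2l+1$, where $l$ is the number of vanishing constraints. Every such $q$ occurs. For these programs the exact decay threshold is $\varepsilon^{1/3}$, and it is $\varepsilon^{1/2}$ if the objective is convex. For polynomial programs of degree $d$ and size $N$ under the VC-MFCQ, the worst-case admissible growth exponent of the multipliers is $d^{-\Theta(N)}$.

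## 1. Introduction

A mathematical program with vanishing constraints (MPVC) has the form

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }& g(z)\le 0,\quad h(z)=0,\\
& H_i(z)\ge 0,\quad G_i(z)H_i(z)\le 0,\quad i=1,\dots,l,
\end{aligned}\tag{1}
$$

with $C^1$ data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

This model comes from structural optimization [1], and its quadratic instances arise in robot motion planning [2]. The smoothing-regularization method of [3] replaces the $i$th pair of constraints by one smooth inequality $r_{\varepsilon,i}(z)\le\varepsilon$ and lets $\varepsilon\downarrow0$. Its limits were shown to be strongly stationary under the VC-LICQ and *asymptotic nondegeneracy*, which keeps the relevant gradients $\nabla r_{\varepsilon,i}$ away from zero. Hu, Chen, Zhu and Zhang [4] weakened the first hypothesis to the VC-MFCQ. They retained the second and used it to bound the multipliers $\gamma$ of the new inequalities.

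Here we examine the second hypothesis. Consider the weaker requirements

$$
(\mathrm A_\theta)\quad \varepsilon^{-\theta}\|\nabla r_{\varepsilon,i}\|\to\infty,
\qquad\qquad
(\mathrm B_\theta)\quad \varepsilon^{\theta}\|\gamma\|\to0,
$$

stated precisely in Definition 2. Call $\theta>0$ *admissible* for a class of programs if the requirement forces every limit of exact stationary points to be strongly stationary. We obtain the following best admissible exponents. In the table, $N$ bounds $n+m+p+l$, and $d\ge2$, $N\ge5$.

| Data | Condition at the limit | $(\mathrm A_\theta)$ | $(\mathrm B_\theta)$ |
|---|---|---|---|
| $f$ convex quadratic; $g,h,G,H$ affine | not needed | $1/2$ | $1/2$ |
| $f$ quadratic, with at most $\nu\ge1$ negative Hessian eigenvalues; $g,h,G,H$ affine | not needed | $1/3$ | $1/\min\{2l+1,2\nu+2\}$ |
| polynomials of degree at most $d$ | MPVC-MFCQ | $d^{-\Theta(N)}$ | $d^{-\Theta(N)}$ |
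| polynomials of degree at most $d$ | VC-MFCQ | none if $d\ge4$, $N\ge8$ | $d^{-\Theta(N)}$ |
| $C^\infty$ | MPVC-LICQ | none | none |

The first two rows follow from our main result, Theorem 9. It shows that for these programs a failure of strong stationarity can occur only at finitely many explicit rates.

Asymptotic nondegeneracy assumptions go back to Fukushima and Pang [5], and one is also used in [6] to obtain strong stationarity for another regularization of (1). The general convergence theorems in [7] avoid such assumptions and conclude weaker forms of stationarity. So does the recent analysis of unbounded multipliers in bilevel optimization [8].

The closest quantitative results concern complementarity constraints. Under a linear independence condition, Scholtes' multiplier formulas [9] give growth of order $\varepsilon^{-1/2}$ when both multipliers of a biactive pair are negative; see [10] for the theory at nondegenerate points. Ralph and Wright [11] estimate the error of local solutions under constraint qualifications and second-order conditions. Theorem 9 covers all stationary points of quadratic instances, however degenerate the limit. Using Puiseux series and degree bounds to study a solution path is a known technique for central paths [12]. To our knowledge, the restriction to the exponents $1/q$ and the thresholds in the table are new.

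Section 2 describes the regularized constraint. Section 3 constructs the examples, Section 4 proves the matching convergence theorems, and Section 5 concludes.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The argument $z$ and the sequence index $k$ are omitted when they are clear.

## 2. Preliminaries

For a feasible point $\bar z$ of (1), let $I_g=\{i:g_i(\bar z)=0\}$ and $I_0=\{i:H_i(\bar z)=0\}$. In the sets $I_{+0},I_{0+},I_{00},I_{0-}$, the first subscript is the sign of $H_i(\bar z)$ and the second is that of $G_i(\bar z)$. For $\rho=(\lambda,\mu,u,w)$ put

$$
J(z)\rho=\sum_i\lambda_i\nabla g_i(z)+\sum_i\mu_i\nabla h_i(z)+\sum_i\bigl(u_i\nabla G_i(z)+w_i\nabla H_i(z)\bigr).
$$

We use three polyhedral cones of multipliers:

$$
\begin{aligned}
\Lambda_W&=\{\rho:\ \lambda,u\ge0,\ \operatorname{supp}\lambda\subseteq I_g,\ \operatorname{supp}u\subseteq I_{+0}\cup I_{00},\\
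&\qquad\qquad \operatorname{supp}w\subseteq I_0,\ w_i\le0\ (i\in I_{0-})\},\\
\Lambda_V&=\{\rho\in\Lambda_W:\ u_i=0\ (i\in I_{00})\},\\
\Lambda_S&=\{\rho\in\Lambda_V:\ w_i\le0\ (i\in I_{00})\}.
\end{aligned}
$$

**Definition 1** (see [4, 7]).

(a) The point $\bar z$ is *weakly* (respectively *strongly*) *stationary* if $\nabla f(\bar z)+J(\bar z)\rho=0$ for some $\rho$ in $\Lambda_W$ (respectively $\Lambda_S$).

(b) The *VC-MFCQ* (respectively *MPVC-MFCQ*) holds if $J(\bar z)\rho=0$ has no nonzero solution in $\Lambda_V$ (respectively $\Lambda_W$).

(c) The *VC-LICQ* holds if the gradients at $\bar z$ of $g_i$ $(i\in I_g)$, of all $h_i$, of $G_i$ $(i\in I_{+0})$ and of $H_i$ $(i\in I_0)$ are linearly independent. The *MPVC-LICQ* includes the gradients of $G_i$ $(i\in I_{00})$ as well.

With $\psi(t)=t+\sqrt{t^2+1}$, the subproblem of [3] is

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }& g(z)\le0,\quad h(z)=0,\\
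& r_{\varepsilon,i}(z):=\tfrac{\varepsilon}{2}\bigl[\psi(G_iH_i/\varepsilon)+\psi(-H_i/\varepsilon)\bigr]\le\varepsilon,\quad i=1,\dots,l.
\end{aligned}\tag{2}
$$

Since $\psi$ is positive and increasing and $\psi(3/4)=2$, feasible points of (2) satisfy

$$
G_iH_i<\tfrac34\varepsilon,\qquad H_i>-\tfrac34\varepsilon. \tag{3}
$$

We have $\nabla r_{\varepsilon,i}=\frac12(a_i\nabla G_i+b_i\nabla H_i)$, where

$$
a_i=H_i\psi'(G_iH_i/\varepsilon),\qquad b_i=G_i\psi'(G_iH_i/\varepsilon)-\psi'(-H_i/\varepsilon).
$$

A *KKT tuple* $(\varepsilon,z,\lambda,\mu,\gamma)$ consists of $\varepsilon>0$, a KKT point $z$ of (2), and corresponding multipliers. With $u_i=\gamma_ia_i/2$ and $w_i=\gamma_ib_i/2$, its stationarity equation is

$$
\nabla f(z)+J(z)(\lambda,\mu,u,w)=0. \tag{4}
$$

**Definition 2.** A *stationary sequence with limit $\bar z$* is a sequence of KKT tuples with $\varepsilon_k\downarrow0$ and $z_k\to\bar z$. By (3), $\bar z$ is feasible for (1).

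(a) The sequence is *asymptotically nondegenerate* [3, 4] if $\liminf_k\|\nabla r_{\varepsilon_k,i}(z_k)\|>0$ for all $i\in I_{+0}\cup I_0$.

(b) It satisfies $(\mathrm A_\theta)$ if, for each $i\in I_{00}$, we have $\varepsilon_k^{-\theta}\|\nabla r_{\varepsilon_k,i}(z_k)\|\to\infty$ along every subsequence on which $\gamma_i^k>0$.

(c) It satisfies $(\mathrm B_\theta)$ if $\varepsilon_k^\theta\|\gamma^k\|\to0$.

Both conditions become weaker as $\theta>0$ increases. Asymptotic nondegeneracy implies every $(\mathrm A_\theta)$. Together with the VC-MFCQ it implies every $(\mathrm B_\theta)$, by [4, Lemma 14].

The next lemma describes the boundary of the regularized constraint.

**Lemma 3.** *There is an analytic semialgebraic function $\sigma$ on $(0,\infty)$, with $\sigma'<0$ and $\sigma(1)=0$, such that $\hat\sigma(x)=x\sigma(x)$ extends analytically to $0$ with $\hat\sigma(0)=3/4$, and the following hold.*

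*(a) The inequality $r_{\varepsilon,i}\le\varepsilon$ holds if and only if either $G_i\le0\le H_i$, or $G_i>0$ and $H_i$ lies between $0$ and $\varepsilon\sigma(G_i)$. It is active exactly when $H_i=0$, or $G_i>0$ and $H_i=\varepsilon\sigma(G_i)$.*

*(b) If $H_i=0$, then $a_i=0$ and $b_i=G_i-1$.*

*(c) If $H_i=\varepsilon\sigma(G_i)\ne0$, then $b_iH_i>0$ and $a_i=-\varepsilon\sigma'(G_i)b_i$. On this branch, $a_i\sim\frac85H_i$ and $b_i\sim\frac85G_i$ as $G_i\downarrow0$.*

*Proof.* Put $\chi(x,s)=\psi(xs)+\psi(-s)-2$. Then $r_{\varepsilon,i}-\varepsilon=\frac\varepsilon2\chi$, $a_i=\varepsilon\chi_x$ and $b_i=\chi_s$, evaluated at $(G_i,H_i/\varepsilon)$.

The function $\chi(x,\cdot)$ is strictly convex, with $\chi(x,0)=0$ and $\chi_s(x,0)=x-1$. It is strictly decreasing if $x\le0$, and it tends to $+\infty$ at both ends if $x>0$. For $0<x\ne1$ it therefore has exactly one further zero $\sigma(x)$, at which $\sigma\chi_s>0$. Set $\sigma(1)=0$. This proves (a), (b) and the sign assertion in (c).

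Let $\tau=\psi(-\sigma(x))\in(0,2)$. Using $\psi^{-1}(t)=(t-1/t)/2$, we find

$$
\sigma=\frac{1-\tau^2}{2\tau},\qquad
x=\frac{\tau(3-\tau)}{(2-\tau)(1+\tau)}
=1+\frac{2}{3(2-\tau)}-\frac{4}{3(1+\tau)}. \tag{5}
$$

The last expression has positive derivative on $(-1,2)$. Hence $\tau$ is an analytic function of $x$ with $\tau(0)=0$ and $\tau'>0$, and $\sigma'<0$. Also $\hat\sigma=\psi^{-1}(2-\tau)$ is analytic at $0$, with value $3/4$. In particular, $-x\sigma'(x)/\sigma(x)\to1$ as $x\downarrow0$.

Differentiating $\chi(x,\sigma(x))=0$ gives $a_i=-\varepsilon\sigma'(G_i)b_i$. The asymptotic formulas now follow from $\psi'(3/4)=8/5$. $\square$

Given a stationary sequence, pass to a subsequence on which

$$
C=\{i:\ \gamma_i>0,\ H_i(z)\ne0\}
$$

is constant. Lemma 3 gives $C\subseteq I_{00}\cup I_{+0}\cup I_{0+}$ and, as $\varepsilon\downarrow0$,

$$
i\notin C:\qquad u_i=0,\quad w_iH_i=0,\quad\text{and } w_i\le0\text{ if }i\in I_{00}\cup I_{0-}; \tag{6}
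$$

$$
i\in C:\qquad w_iH_i>0,\quad H_i=\varepsilon\sigma(G_i),\quad u_i=-\varepsilon\sigma'(G_i)w_i; \tag{7}
$$

$$
i\in C\setminus I_{0+}:\qquad G_i,H_i>0,\quad G_iH_i\sim\tfrac34\varepsilon,\quad u_i\sim\tfrac45\gamma_iH_i,\quad w_i\sim\tfrac45\gamma_iG_i. \tag{8}
$$

To each KKT tuple we attach the weighted multiplier sum

$$
\Gamma=\frac1\varepsilon\sum_{i=1}^l w_iH_i=\frac12\sum_{i\in C}b_i\sigma(G_i)\,\gamma_i. \tag{9}
$$

Its weights are positive and bounded along the sequence, and they tend to $3/5$ for $i\in C\setminus I_{0+}$. Thus $0\le\Gamma=O(\|\gamma\|)$.

We use the following standard facts [13, 14].

- Every point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on an open set is $C^2$ on a dense open subset.
- A semialgebraic function of small $\varepsilon>0$ is given by a convergent Puiseux series. We denote its least exponent by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$.

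A *stationary curve with limit $\bar z$* is a semialgebraic family of KKT tuples, parametrized by $\varepsilon\in(0,\varepsilon_0)$, with $z(\varepsilon)\to\bar z$. Along such a curve $C$ is eventually constant, and (6)–(8) hold.

**Lemma 4.** *Let the data be polynomials. Suppose that finitely many semialgebraic functions $\phi_j$ of the KKT tuple have limits in $[-\infty,\infty]$ along a stationary sequence with limit $\bar z$. Then they have the same limits along some stationary curve with limit $\bar z$.*

*Proof.* The set of KKT tuples is semialgebraic. Map it to the vectors $\bigl(\varepsilon,z,(\phi_j/(1+|\phi_j|))_j\bigr)$. The image of the sequence converges, so some semialgebraic curve in the image has the same limit. Its first coordinate is positive and tends to zero. That coordinate is therefore eventually strictly monotone and can serve as the parameter. Lift the curve by a semialgebraic section. $\square$

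## 3. Some Lower Bounds

All examples use the following consequence of Lemma 3(c). Suppose that $m=0$, $h(z)=0$, and that $0<G_i<1$ and $H_i=\varepsilon\sigma(G_i)$ for every $i$. If

$$
\nabla f+\sum_i\mu_i\nabla h_i+\sum_iw_i\nabla\bigl(H_i-\varepsilon\sigma(G_i)\bigr)=0,\qquad w_i>0, \tag{10}
$$

then $z$ is a KKT point of (2), with $\gamma_i=2w_i/b_i$.

We first show that no rate of decay is harmless in general.

**Theorem 5.** *Let $\omega(\varepsilon)>0$ be any function tending to $0$ as $\varepsilon\downarrow0$.*

*(a) There is a program with $n=5$, $l=1$ and polynomial data of degree at most four, independent of $\omega$, with the following properties. The VC-LICQ holds at $0$, the point $0$ is not weakly stationary, and some stationary sequence with limit $0$ satisfies*

$$
\|\nabla r_{\varepsilon_k,1}(z_k)\|/\omega(\varepsilon_k)\to\infty. \tag{11}
$$

*(b) There is a program with $n=2$, $l=1$, a $C^\infty$ objective and linear $G,H$, with the following properties. The MPVC-LICQ holds at $0$, the point $0$ is not strongly stationary, and some stationary sequence with limit $0$ satisfies both (11) and $\omega(\varepsilon_k)\gamma^k\to0$.*

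*Proof.* (a) In the variables $(x,y,\tau,\xi,\eta)$, take

$$
\begin{gathered}
f=-\xi-y\eta,\qquad G=x,\qquad H=y,\\
h_1=x(2-\tau)(1+\tau)-\tau(3-\tau),\qquad h_2=\xi\eta(1-\tau^2)-2\tau.
\end{gathered}
$$

At $0$, the gradients of $h_1,h_2,H$ are $2e_x-3e_\tau$, $-2e_\tau$ and $e_y$, so the VC-LICQ holds. No constraint gradient has a $\xi$-component there, whereas $\nabla f(0)=-e_\xi$. Thus $0$ is not weakly stationary.

Near $0$, the set $\{h=0\}$ is a manifold with coordinates $(y,\xi,\eta)$. On its part where $\xi\eta>0$, formula (5) gives $x>0$ and $\sigma(x)=1/(\xi\eta)$. Consider the points of this manifold with

$$
y=\max\{\varepsilon^{1/4},\sqrt{\omega(\varepsilon)}\},\qquad \xi=\sqrt\varepsilon,\qquad \eta=\sqrt\varepsilon/y.
$$

They tend to $0$. At these points the function $H-\varepsilon\sigma(G)=y-\varepsilon/(\xi\eta)$ vanishes, and its gradient in the chosen coordinates is $(1,1/\eta,y/\eta)$. The gradient of $f$ is $-(\eta,1,y)$. Hence (10) holds with $w=\eta$ and a suitable $\mu$. Finally, $\|\nabla r_{\varepsilon,1}\|\ge a_1/2\ge y/2$, which proves (11).

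(b) Let $x_k=2^{-k}$ for $k\ge1$. Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k\le2^{-k^2}$ and $\omega(\varepsilon_k)\le4^{-k}$. Take a $C^\infty$ function $\varphi$ supported in $(3/4,3/2)$ with $\varphi(1)=1$, and choose $\Phi$ with

$$
\Phi'(x)=\sum_{k\ge1}\varepsilon_k\sigma'(x_k)\varphi(2^kx).
$$

The summands have disjoint supports and $\sigma'(x_k)=O(4^k)$. The series and all its derivatives therefore converge uniformly.

Let $f=\Phi(x)-y$, $G=x$ and $H=y$. The points $(x_k,\varepsilon_k\sigma(x_k))$ tend to $0$ and satisfy (10) with $w=1$. Since $b_1\asymp2^{-k}$ there, both required limits hold. Strong stationarity at $0$ would require $\partial f/\partial y\ge0$, which fails. $\square$

**Remark 6.** Part (a) shows that in [4, Theorem 15] the positive lower bound on the gradients cannot be replaced by any function tending to zero, even for polynomial data under the VC-LICQ. The choice $\omega(\varepsilon)=1/|\log\varepsilon|$ gives the entries "none" in the table.

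The next examples have exact power rates.

**Theorem 7.** *In each case below there is a program satisfying the MPVC-LICQ at all feasible points, together with a stationary sequence whose limit is not strongly stationary.*

*(a) For every integer $q\ge2$: there are $l=\lfloor q/2\rfloor$ vanishing constraints with linear $G,H$ and no other constraints; $f$ is quadratic, with $\lceil q/2\rceil-1$ negative Hessian eigenvalues; and*

$$
\gamma_i\asymp\varepsilon^{-1/q},\qquad \|\nabla r_{\varepsilon,i}\|\asymp\varepsilon^{i/q}\qquad(i=1,\dots,l).
$$

*(b) For all integers $d\ge2$ and $j\ge1$: the data are polynomials of degree at most $d$, with $l=1$ and $n+m+p+l=2j+3$, and*

$$
\gamma_1^{-1}\asymp\|\nabla r_{\varepsilon,1}\|\asymp\varepsilon^{1/(d^j+1)}.
$$

*Proof.* (a) Use variables $x_i,y_i$ $(1\le i\le l)$, set $x_0=1$, and let

$$
G_i=x_i,\qquad H_i=y_i,\qquad f=-\sum_{i=1}^l x_{i-1}y_i-x_lx_{q-1-l}. \tag{12}
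$$

The quadratic part of $f$ is a sum of $l-1$ products of independent linear forms, together with $-x_l^2$ when $q$ is odd. This gives the stated number of negative eigenvalues. The origin is not strongly stationary, since $\partial f/\partial y_1=-1$.

Put $\delta=\varepsilon^{1/q}$ and $t_0=0$, and substitute $x_i=\delta^ie^{t_i}$ and $y_i=\varepsilon\sigma(x_i)$. Then $f=-\delta^{q-1}F(t,\delta)$, where

$$
F(t,\delta)=\sum_{i=1}^l\hat\sigma(\delta^ie^{t_i})\,e^{t_{i-1}-t_i}+e^{t_l+t_{q-1-l}}.
$$

The forms $t_{i-1}-t_i$ are linearly independent, so $F(\cdot,0)$ has a positive definite Hessian. The form $t_l+t_{q-1-l}$ is a combination of them in which every coefficient is negative. The sublevel sets of $F(\cdot,0)$ are therefore bounded, and $F(\cdot,0)$ has a nondegenerate critical point.

The implicit function theorem gives bounded critical points $t(\delta)$ of $F(\cdot,\delta)$ for small $\delta$. At the corresponding points, (10) holds with $w_i=x_{i-1}$. We have $x_i\asymp\delta^i$ and $y_i\asymp\delta^{q-i}$, where $q-i\ge i$. Lemma 3(c) yields $\gamma_i\asymp x_{i-1}/x_i\asymp\delta^{-1}$ and $\|\nabla r_{\varepsilon,i}\|\asymp\delta^i$.

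(b) Use variables $x_0,\dots,x_j,y$, and let

$$
f=-y-x_j,\qquad G=x_0,\qquad H=y,\qquad h_i=x_i-x_{i-1}^d\quad(1\le i\le j).
$$

Again $0$ is not strongly stationary. On $\{h=0\}$ we have $f=-y-x_0^D$, where $D=d^j$. For small $x_0>0$, condition (10) holds with $w=1$ and $y=\varepsilon\sigma(x_0)$ when

$$
\varepsilon=Dx_0^{D-1}/|\sigma'(x_0)|\sim\tfrac43Dx_0^{D+1}.
$$

Let $x_0\downarrow0$ and apply Lemma 3(c), noting that $y\asymp x_0^D$. $\square$

## 4. Some Sharp Convergence Properties

We first consider *quadratic instances*, in which $g,h,G,H$ are affine and $f$ is a polynomial of degree at most two. Let $Q=\nabla^2f$, and let $\nu$ be the number of its negative eigenvalues. No constraint qualification is imposed.

The following lemma shows that every failure of strong stationarity contains the evenly spaced scales $\varepsilon^{1/q},\dots,\varepsilon^{(q-1)/q}$ seen in (12). The proof tests (4) against each Puiseux coefficient of $z(\varepsilon)$ separately.

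**Lemma 8.** *Consider a stationary curve of a quadratic instance, with limit $\bar z$.*

*(a) If $\Gamma$ is bounded as $\varepsilon\downarrow0$, then $\bar z$ is strongly stationary and $f(z)-f(\bar z)=O(\varepsilon)$.*

*(b) Otherwise $\bar z$ is not strongly stationary, and there are $c>0$, an index $i\in I_{00}$ and an integer $q$ such that*

$$
2\le q\le\min\{2|I_{00}|+1,\ 2\nu+2\}, \tag{13}
$$

$$
\Gamma\sim c\,\varepsilon^{-1/q},\qquad f(\bar z)-f(z)\sim\frac{cq}{q-1}\,\varepsilon^{1-1/q}, \tag{14}
$$

$$
\gamma_i\asymp\varepsilon^{-1/q},\qquad \|\nabla r_{\varepsilon,i}(z)\|=O\bigl(\varepsilon^{\lfloor q/2\rfloor/q}\bigr). \tag{15}
$$

*Proof.* Translate so that $\bar z=0$, and write $z(\varepsilon)=\sum_{s>0}\zeta_s\varepsilon^s$. Set $\zeta_s=0$ for exponents that do not occur. For $s,t>0$ define

$$
\pi(s,0)=\nabla f(0)^T\zeta_s,\qquad \pi(s,t)=\zeta_s^TQ\zeta_t.
$$

Then

$$
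f(z)-f(0)=\sum_{s>0}\pi(s,0)\varepsilon^s+\frac12\sum_{s,t>0}\pi(s,t)\varepsilon^{s+t}. \tag{16}
$$

*Step 1: one equation for each exponent.* If an affine function vanishes along the curve, its gradient is orthogonal to every $\zeta_s$. This applies to each $h_i$, to each $g_i$ with a nonzero multiplier, and, by (6), to each $H_i$ with $i\notin C$ and $w_i\ne0$. Multiplying (4) by $\zeta_s\varepsilon^s$ therefore gives, for every $s>0$,

$$
\sum_{t\ge0}\pi(s,t)\varepsilon^{s+t}+T_s=0,\qquad
T_s:=\sum_{i\in C}(u_i\nabla G_i+w_i\nabla H_i)^T\zeta_s\,\varepsilon^s. \tag{17}
$$

For an affine function $F$, put $\Delta F=F(z(\varepsilon))-F(0)$. The term $\nabla F^T\zeta_s\varepsilon^s$ is zero if $s<\operatorname{ord}\Delta F$, is asymptotic to $\Delta F$ if $s=\operatorname{ord}\Delta F$, and is $o(\Delta F)$ otherwise.

For $i\in C$, (7) shows that the limits

$$
e_i^G=\lim\frac{u_i\Delta G_i}{w_iH_i}=-\lim\frac{\sigma'(G_i)\Delta G_i}{\sigma(G_i)},\qquad
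e_i^H=\lim\frac{\Delta H_i}{H_i}
$$

exist. By Lemma 3 they are as follows.

| Type of $i\in C$ | $e_i^G$ | $e_i^H$ | Orders |
|---|---|---|---|
| $I_{00}$ | $1$ | $1$ | $\operatorname{ord}\Delta G_i+\operatorname{ord}\Delta H_i=1$ |
| $I_{+0}$ | $1$ | $0$ | $\operatorname{ord}\Delta G_i=1$ |
| $I_{0+}$, $G_i(0)\ne1$ | $0$ | $1$ | $\operatorname{ord}\Delta H_i=1$ |
| $I_{0+}$, $G_i(0)=1$ | $-1$ | $1$ | $\operatorname{ord}\Delta H_i=1+\operatorname{ord}\Delta G_i$ |

The last row uses the simple zero of $\sigma$ at $1$. Since $0<w_iH_i\le\varepsilon\Gamma$ for $i\in C$, we obtain $T_s=O(\varepsilon\Gamma)$ for each $s$.

*Step 2: the bounded case.* Suppose that $\Gamma$ is bounded. Then (17) gives $\pi(s,t)=0$ whenever $s+t<1$. By (16), $f(z)-f(0)=O(\varepsilon)$.

By (9), $\gamma_i$ is bounded for $i\in C\setminus I_{0+}$. It follows from (8) that $u_i,w_i\to0$ on $C\cap I_{00}$, while $u_i=O(1)$ and $w_i\to0$ on $C\cap I_{+0}$.

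We claim that $w_i$ is bounded on $C\cap I_{0+}$. If not, let $t_*<0$ be the least order of these $w_i$, and let $K$ be the set of indices attaining it. Put $s=\min_{i\in K}\operatorname{ord}H_i$. By (7), $u_i=O(\varepsilon^{1+t_*})$ on $C\cap I_{0+}$. The coefficient of $\varepsilon^{s+t_*}$ in (17) is thus

$$
\sum_{i\in K}\Bigl(\lim\varepsilon^{-t_*}w_i\Bigr)\nabla H_i^T\zeta_s.
$$

A summand is zero if $\operatorname{ord}H_i>s$. It is positive if $\operatorname{ord}H_i=s$, because $w_iH_i>0$. The sum is therefore positive, contradicting (17). This proves the claim, and (7) then gives $u_i\to0$ on $C\cap I_{0+}$.

Replace by zero all the multipliers just shown to tend to zero. By (6) and (8), the resulting vector lies in $\Lambda_S$. As $J$ is constant, (4) shows that $-\nabla f(0)$ lies in the closure of $J\Lambda_S$. This cone is polyhedral, hence closed, and (a) follows.

*Step 3: only biactive indices contribute to growth.* From now on let $\Gamma$ be unbounded. Put

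$$
\alpha=\operatorname{ord}(\varepsilon\Gamma)<1,\qquad \beta=1-\alpha,\qquad
\kappa_i=\lim\varepsilon^{-\alpha}w_iH_i\ge0\quad(i\in C).
$$

Then $\Gamma\sim c\,\varepsilon^{-\beta}$, where $c=\sum_i\kappa_i>0$. By Step 1, $T_s=M(s)\varepsilon^\alpha+o(\varepsilon^\alpha)$, with

$$
M(s)=\sum_{i\in C:\ \operatorname{ord}\Delta G_i=s}e_i^G\kappa_i+\sum_{i\in C:\ \operatorname{ord}\Delta H_i=s}e_i^H\kappa_i.
$$

Comparing coefficients in (17), we get, for $s>0$ and $t\ge0$,

$$
\pi(s,t)=0\quad(s+t<\alpha),\qquad
M(s)=\begin{cases}-\pi(s,\alpha-s),&s\le\alpha,\\ 0,&s>\alpha.\end{cases} \tag{18}
$$

For $i\in C\setminus I_{00}$, let $s_i=\operatorname{ord}\Delta G_i$ if $i\in I_{+0}$, and $s_i=\operatorname{ord}\Delta H_i$ if $i\in I_{0+}$. Then $s_i\ge1$. Suppose that some of these indices have $\kappa_i>0$, and among them choose one with the largest $s_i$. It contributes $+\kappa_i$ to $M(s_i)$.

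A negative contribution to $M(s_i)$ could only come from an index $j$ of the last type with $\kappa_j>0$ and $\operatorname{ord}\Delta G_j=s_i$. Such an index would have $s_j=s_i+1$, contrary to maximality. Hence $M(s_i)>0$, which contradicts (18) because $s_i>\alpha$. We conclude that $\kappa_i=0$ outside $I_{00}$.

*Step 4: two reflections determine the exponent.* By Step 3 and the first row of the table, $M\ge0$. Its support $S$ is a nonempty subset of $(0,1)$ with $|S|\le2|I_{00}|$, and

$$
M(s)=M(1-s)\qquad(0<s<1). \tag{19}
$$

Since $Q$ is symmetric, (18) gives a second reflection,

$$
M(s)=M(\alpha-s)\qquad(0<s<\alpha). \tag{20}
$$

By (18) and (19), $S\subseteq[\beta,\alpha]$. If $s\in S$ and $s>\beta$, then $0<1-s<\alpha$, so

$$
M(s)=M(1-s)=M(s-\beta).
$$

Starting at any point of $S$, we can thus subtract $\beta$ repeatedly and remain in $S$ until we reach $(0,\beta]$. The final point must equal $\beta$. So $\beta\in S$, and every point of $S$ is a multiple of $\beta$.

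By (19), $\alpha=1-\beta$ also belongs to $S$. Hence $\beta=1/q$ for an integer $q\ge2$. Descending from $\alpha$ gives

$$
S=\Bigl\{\frac1q,\frac2q,\dots,\frac{q-1}q\Bigr\},\qquad M\equiv M_0>0\ \text{ on }S. \tag{21}
$$

In particular, $q-1\le2|I_{00}|$.

Summing $M$ over $S$ gives $2c=(q-1)M_0$. From (16), (18) and (21),

$$
f(0)-f(z)\sim\Bigl(1+\frac{q-2}2\Bigr)M_0\varepsilon^\alpha=\frac{cq}{q-1}\varepsilon^\alpha.
$$

This proves (14).

Since $\lfloor q/2\rfloor/q\in S$, some $i\in C\cap I_{00}$ has $\kappa_i>0$ and $\max\{G_i,H_i\}\asymp\varepsilon^{\lfloor q/2\rfloor/q}$. For this index, (8) and Lemma 3(c) give (15).

*Step 5: the bound in terms of $\nu$.* We may assume that $q\ge3$. Let $Z$ have the columns $\zeta_{1/q},\dots,\zeta_{(q-2)/q}$. By (18) and (21), the $(i,j)$ entry of $Z^TQZ$ is $0$ if $i+j<q-1$, and $-M_0$ if $i+j=q-1$.

Scale the remaining entries continuously to zero. The determinant stays constant and nonzero, so the inertia is unchanged. The resulting antidiagonal matrix has $\lceil(q-2)/2\rceil$ negative eigenvalues. Therefore $\nu\ge(q-2)/2$, which completes (13).

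*Step 6: the limit is not strongly stationary.* By (18) and (21),

$$
\nabla f(0)^Tz(\varepsilon)\sim-M_0\varepsilon^\alpha. \tag{22}
$$

If $0$ had multipliers $(\bar\lambda,\bar\mu,\bar u,\bar w)\in\Lambda_S$, then along the curve

$$
\nabla f(0)^Tz=-\sum_{i\in I_g}\bar\lambda_ig_i(z)-\sum_{i\in I_{+0}}\bar u_iG_i(z)-\sum_{i\in I_0}\bar w_iH_i(z).
$$

Here $g_i(z)\le0$, and $G_i(z)\le O(\varepsilon)$ on $I_{+0}$ by (3). Lemma 3(a) gives $H_i(z)=O(\varepsilon)$ on $I_{0+}$, and $H_i(z)\ge0\ge\bar w_i$ on $I_{00}\cup I_{0-}$. Thus $\nabla f(0)^Tz\ge-O(\varepsilon)$. This contradicts (22), since $\alpha<1$. $\square$

We now pass from curves to arbitrary sequences.

**Theorem 9.** *Let $f$ be quadratic and let $g,h,G,H$ be affine. Consider any stationary sequence with limit $\bar z$.*

*(a) If $\bar z$ is strongly stationary, then $\Gamma_k$ is bounded and $f(z_k)-f(\bar z)=O(\varepsilon_k)$.*

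*(b) If $\bar z$ is not strongly stationary, then every subsequence has a further subsequence along which (14) and (15) hold, for some $c>0$, some $i\in I_{00}$ and some integer $q$ satisfying (13).*

*Proof.* (a) Suppose that $\Gamma_k$ or $|f(z_k)-f(\bar z)|/\varepsilon_k$ tends to infinity along a subsequence. By Lemma 4, the same happens along a stationary curve with limit $\bar z$. That curve cannot be in case (a) of Lemma 8. It is therefore in case (b), contradicting strong stationarity.

(b) Pass to a further subsequence on which the finitely many semialgebraic functions

$$
\varepsilon^{1/q}\Gamma,\qquad \varepsilon^{1/q-1}\bigl(f(\bar z)-f(z)\bigr),\qquad \varepsilon^{1/q}\gamma_i,\qquad \varepsilon^{-\lfloor q/2\rfloor/q}\|\nabla r_{\varepsilon,i}(z)\|,
$$

for $2\le q\le2l+1$ and $1\le i\le l$, have limits in $[-\infty,\infty]$. Lemma 4 gives a stationary curve with the same limits. As $\bar z$ is not strongly stationary, Lemma 8(b) applies to this curve. Assertions (14) and (15) depend only on these limits, so they hold for the subsequence. $\square$

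**Corollary 10.** *For a quadratic instance, put $q^*=\min\{2l+1,2\nu+2\}$. The limit of a stationary sequence is strongly stationary under any one of the following conditions:*

*(a) $(\mathrm B_{1/q^*})$;*

*(b) $(\mathrm A_{1/3})$;*

*(c) $(\mathrm A_{1/2})$, provided that $f$ is convex.*

*For programs with at most $l\ge1$ vanishing constraints and at most $\nu$ negative Hessian eigenvalues, the exponent in (a) cannot be increased. Neither can the exponent in (b) when $\nu\ge1$, nor the one in (c). This remains true if the MPVC-LICQ is assumed.*

*Proof.* If the limit is not strongly stationary, then (15) holds along a subsequence, with $q\le q^*$. This violates (a). It also violates (b), because $\lfloor q/2\rfloor/q\ge1/3$. If $f$ is convex, then (13) forces $q=2$, and (c) is violated as well. For sharpness, apply Theorem 7(a) with $q=q^*$, $q=3$ and $q=2$, respectively. $\square$

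**Remark 11.** For quadratic instances, Corollary 10 contains [4, Theorem 15].

The restriction to the exponents $1/q$ fails for cubic objectives. Take $G=x$, $H=y$ and $f=-y+\xi(x-\eta^2)-\eta^3$. For $\eta\downarrow0$, condition (10) holds with

$$
w=1,\qquad x=\eta^2,\qquad \xi=-\tfrac32\eta,\qquad \varepsilon=\xi/\sigma'(x),\qquad y=\varepsilon\sigma(x).
$$

Here $\varepsilon\asymp\eta^5$, so $\gamma\asymp\varepsilon^{-2/5}$.

**Remark 12.** Theorem 9 also holds for the global regularization $H_i\ge0$, $G_iH_i\le\varepsilon$ studied in [7, 15], with $r_{\varepsilon,i}=G_iH_i$ and $\Gamma=\sum_i\gamma_i$. To see this, let $v_i$ be the multiplier of $H_i\ge0$, and put $u_i=\gamma_iH_i$, $w_i=\gamma_iG_i-v_i$ and $\sigma(x)=1/x$. Then (4) and (6)–(8) hold, with the numerical constants replaced by $1$. The bounds used in Step 6 are immediate, and the third row of the table in Step 1 covers all of $C\cap I_{0+}$. The proof is otherwise unchanged.

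For general polynomial data there is still a gap between bounded and unbounded multipliers.

**Lemma 13.** *There is an absolute constant $c_0$ with the following property. Let the data be polynomials of degree at most $d$, where $d\ge2$. Let $n+m+p+l\le N$ and $\theta=d^{-c_0N}$. Then along any stationary sequence, $\Gamma_k=o(\varepsilon_k^{-\theta})$ implies that $\Gamma_k$ is bounded.*

*Proof.* Let $E\subset\mathbb R^2$ be the semialgebraic set of pairs $(\varepsilon,\Gamma)$ arising from KKT tuples. We first show that $E$ has empty interior.

Otherwise, on some open subset of $E$ we can select a KKT tuple that is a $C^2$ function of $(\varepsilon,\Gamma)$. Put $V(\varepsilon,\Gamma)=f(z(\varepsilon,\Gamma))$. An inequality with a positive multiplier stays active at nearby parameters. At an active regularized constraint, the identity $r_{\varepsilon,i}-\varepsilon=\frac\varepsilon2\chi(G_i,H_i/\varepsilon)$ gives

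$$
\partial_\varepsilon(r_{\varepsilon,i}-\varepsilon)=-\frac{b_iH_i}{2\varepsilon}.
$$

Differentiate the equality constraints and the inequalities with positive multipliers, and use (4). This yields $\partial V/\partial\varepsilon=-\Gamma$ and $\partial V/\partial\Gamma=0$, contradicting the equality of mixed derivatives.

Next, introduce variables for the $2l$ square roots in (2) and clear denominators. This expresses $E$ as the projection of a semialgebraic set in $O(N)$ variables, defined by polynomials of degree $O(d)$. Eliminating $K$ existentially quantified variables from polynomials of degree at most $d'\ge2$ gives a description of degree $(d')^{O(K)}$ [16, Theorem 14.16]. Thus $E$ is described by sign conditions on finitely many nonzero polynomials of degree at most $D\le d^{c_0N}$. Since $E$ has empty interior, each of its points is a zero of one of them.

Suppose that $\Gamma_k\to\infty$ along a subsequence. We may assume that $P(\varepsilon_k,\Gamma_k)=0$ for one such polynomial $P$. After dividing by a power of $\varepsilon$, we have $P(0,\cdot)\not\equiv0$. Hence there are $c_1,c_2>0$ such that, for large $k$,

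$$
c_1\le|P(0,\Gamma_k)|=|P(0,\Gamma_k)-P(\varepsilon_k,\Gamma_k)|\le c_2\varepsilon_k\Gamma_k^D.
$$

As $\theta\le1/D$, this contradicts $\Gamma_k=o(\varepsilon_k^{-\theta})$. $\square$

**Theorem 14.** *Let the data and $\theta$ be as in Lemma 13. The limit $\bar z$ of a stationary sequence is strongly stationary in each of the following cases:*

*(a) the VC-MFCQ holds at $\bar z$, and the sequence satisfies $(\mathrm B_\theta)$;*

*(b) the MPVC-MFCQ holds at $\bar z$, and the sequence satisfies $(\mathrm A_\theta)$.*

*Proof.* Pass to a subsequence with constant $C$. Form $\tilde\rho_k$ from $(\lambda^k,\mu^k,u^k,w^k)$ by setting $w_i=0$ on $C\cap I_{+0}$ and $u_i=0$ on $C\cap I_{0+}$. By (6)–(8), $\tilde\rho_k\in\Lambda_W$, and the deleted entries are $o(\|\tilde\rho_k\|)$. Thus (4) gives

$$
\nabla f(\bar z)+J(\bar z)\tilde\rho_k=o(1+\|\tilde\rho_k\|). \tag{23}
$$

In case (a), (9) gives $\Gamma_k=o(\varepsilon_k^{-\theta})$ directly.

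In case (b), $\|J(\bar z)\rho\|$ is bounded below by a positive multiple of $\|\rho\|$ on the closed cone $\Lambda_W$. By (23), $\tilde\rho_k$ is bounded. Indices outside $I_{00}$ then contribute $O(1)$ to $\Gamma_k$, by (7) and (8). For $i\in C\cap I_{00}$,

$$
\gamma_i\|\nabla r_{\varepsilon,i}\|=\|u_i\nabla G_i+w_i\nabla H_i\|=O(1),
$$

so $(\mathrm A_\theta)$ gives $\gamma_i=o(\varepsilon^{-\theta})$. Again $\Gamma_k=o(\varepsilon_k^{-\theta})$.

In both cases $\Gamma_k$ is bounded by Lemma 13, and the VC-MFCQ holds. By (8) and (9), $u_i,w_i\to0$ on $C\cap I_{00}$. Setting these entries to zero as well, we obtain vectors in $\Lambda_S\subseteq\Lambda_V$ that still satisfy (23). The VC-MFCQ makes them bounded, and any accumulation point proves strong stationarity. $\square$

**Remark 15.** For $N\ge5$, Theorem 7(b) shows that both assertions of Theorem 14 fail when $\theta>1/(d^{\lfloor(N-3)/2\rfloor}+1)$. The exponent $d^{-c_0N}$ is therefore optimal up to the constant $c_0$. By Theorem 5(a), the MPVC-MFCQ in part (b) cannot be replaced by the VC-MFCQ, or even by the VC-LICQ, for any $\theta>0$.

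## 5. Concluding Remarks

Under the constraint qualification of [4], asymptotic nondegeneracy cannot be replaced by any rate of decay, even for polynomial data. For quadratic instances the situation is much more rigid. The regularized constraints and the symmetry of the Hessian impose two reflections on the scales of a stationary curve, and these leave only the growth rates $\varepsilon^{-1/2},\varepsilon^{-1/3},\dots,\varepsilon^{-1/(2l+1)}$. Each rate occurs, which gives the exact thresholds in Corollary 10.

Our results concern exact first-order points. We have not determined how the thresholds change under second-order conditions or inexact solution of the subproblems, nor the best constant $c_0$ in Theorem 14.
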